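# When Is the Bag-of-Words Representation Lossless? A Sharp One-Radius Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** A bag-of-words model with randomly sampled visual words describes an image by the fractions of its key points that fall in balls of one radius $\rho$, centered at points drawn from the data. These histograms are known to converge. We ask whether their limit determines the distribution of the key points. We answer this for every $\rho$, when the centers fill a bounded convex open set $\Omega\subset\mathbb R^d$, $d\ge2$, and the distribution of each image has compact support in $\Omega$. In even dimension, the representation is lossless if and only if $\rho$ is at most the circumradius of $\Omega$. In odd dimension there is exactly one further obstruction: the boundary of $\Omega$ may lie between concentric spheres of radii $(k-1)\rho$ and $k\rho$ for an integer $k$. At all other thresholds, the histograms attain the Bayes error in the limit.

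**Keywords** Bag of words model · Identifiability · One-radius theorem · Analytic wave front set

## 1 Introduction

Zhang et al. (2010) model an image as a distribution of key points and a visual word as the indicator of a ball of radius $\rho$. Their algorithm QEE draws the centers of the balls from the pooled key points. They prove that the resulting similarity between two images converges to a population value, and they leave the role of $\rho$ to future work.

Convergence does not say whether quantization has destroyed information. If two categories share a limiting histogram, no classifier built on it can separate them. When centers range over all of $\mathbb R^d$, a Fourier transform shows that nothing is lost. Centers drawn from the data stay in the region that the data occupy, so every ball that reaches into this region from outside is missing. The Fourier argument then breaks down, and its conclusion can be false.

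In this paper, we determine exactly when information is lost. Let the region $\Omega$ be bounded, open and convex, with circumradius $R$. For distributions compactly supported in $\Omega$, we prove that

1. if $d$ is even, the representation is lossless if and only if $\rho\le R$, and
2. if $d\ge3$ is odd, it is lossless if and only if there is no point $c$ and integer $k\ge1$ with $\bar B(c,(k-1)\rho)\subset\Omega$ and $\bar\Omega\subset B(c,k\rho)$.

No smoothness is assumed of $\Omega$ or of the distributions. In particular, balls of odd dimension are the only convex regions on which arbitrarily small thresholds can fail.

Section 2 discusses earlier work. Section 3 sets up the problem and proves the characterization, which is Theorem 3. Section 4 derives its consequences for categorization, and Section 5 concludes.

## 2 Related Work

Random vocabularies were studied experimentally by Nowak et al. (2006) and analyzed by Zhang et al. (2010). The known identifiability results use more balls than QEE provides. Sriperumbudur et al. (2010) show that compactly supported translation-invariant kernels are characteristic, which corresponds to using all centers. Balls of all centers and radii determine measures in separable Banach spaces (Preiss and Tišer, 1991), though not in every metric space (Davies, 1971); see van Delft (2026) for recent criteria. The ball divergence of Pan et al. (2018) takes its centers from the data but varies the radius.

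In integral geometry, averages over balls of one radius do not determine a general function. Uniqueness is restored by a second radius (Zalcman, 1972; Berenstein and Gay, 1986) or by a ball on which the function is known to vanish (John, 1955; Quinto, 1993). Volchkov (2003) surveys such results. The closest problem is the exterior one, in which the spheres avoid a given set (Agranovsky and Kuchment, 2011). Here all centers lie inside the region, and there is no ball of known values to start from. To our knowledge, this interior problem has not been solved before.

Following analytic singularities from the edge of a support is the method of Boman and Quinto (1987) and Quinto (1993). Our Lemma 2 is an instance of it, and the proof of Lemma 3(ii) is a form of John's uniqueness theorem. The kernel in Lemma 4 is modeled on the inversion formula for Meijer's $K$-transform. The new steps are the deformation in Lemma 3(iii), the cancellation in Lemma 5, and the use of the resulting identity to separate the two parities.

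## 3 Identifiability of the Bag-of-Words Representation

We first define the problem and collect the tools. We then construct the lossy examples and prove that they occur at no other threshold.

### 3.1 Lossless and Resonant Thresholds

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is nonempty, bounded, open and convex. Open and closed Euclidean balls are written $B(c,r)$ and $\bar B(c,r)$. Let $\mathcal P(\Omega)$ be the set of Borel probability measures with compact support in $\Omega$. Centers $v$ are drawn from a density that is positive on $\Omega$ and zero elsewhere. The population histogram and the similarity of Zhang et al. (2010) are

$$h_q(v)=q\big(\bar B(v,\rho)\big),\qquad s(q,q')=\mathbb E_v\big[h_q(v)h_{q'}(v)\big].$$

Thus $s(q,q)+s(q',q')-2s(q,q')$ vanishes exactly when $h_q=h_{q'}$ almost everywhere in $\Omega$. In that case, $q$ and $q'$ have the same similarity to every image.

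**Definition 1** The threshold $\rho$ is *lossless* if, for $q,q'\in\mathcal P(\Omega)$, the equality $h_q=h_{q'}$ a.e. in $\Omega$ implies $q=q'$. Otherwise it is *lossy*.

**Definition 2** The threshold $\rho$ is *resonant* if there are a point $c$ and an integer $k\ge1$, with $k=1$ when $d$ is even, such that

$$\bar B\big(c,(k-1)\rho\big)\subset\Omega\qquad\text{and}\qquad\bar\Omega\subset B(c,k\rho).\tag{1}$$

The circumcenter of $\Omega$ lies in $\bar\Omega$, so (1) can be met with $k=1$ exactly when $\rho>R$. In the proofs we rescale so that $\rho=1$, and we write $1_B$ for the indicator of the closed unit ball.

### 3.2 Analytic Singularities

For a distribution $u$ and a unit vector $\xi$, we call $u$ *singular* at $(x,\xi)$ if this pair belongs to its analytic wave front set, and *regular* otherwise. We use the following standard results. Numbers refer to Hörmander (1983).

**Theorem 1** *(Known results)*

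(a) *(Sjöstrand, 1982) A tempered distribution $u$ is regular at $(x_0,\xi_0)$ if and only if*
$$T_\tau u(x,\xi)=\int u(y)\,e^{i\tau\xi\cdot(x-y)-\tau|x-y|^2/2}\,dy$$
*decays exponentially as $\tau\to\infty$, uniformly near $(x_0,\xi_0)$.*

(b) *(8.5.5) If $u$ has compact support and $\kappa*u$ is singular at $(x,\xi)$, then for some $y$, $u$ is singular at $(y,\xi)$ and $\kappa$ is singular at $(x-y,\xi)$.*

(c) *(8.5.6) If a smooth function attains its maximum over $\operatorname{supp}u$ at $x$, with nonzero gradient of direction $\xi$, then $u$ is singular at $(x,\xi)$ and at $(x,-\xi)$.*

(d) *(4.3.3) For compactly supported distributions, the convex hulls of the supports add under convolution.*

(e) *(Ehrenpreis; 16.3.10) Let $u,\Theta$ have compact support and let $\hat u/\hat\Theta$ be entire. Suppose that for some $A>0$, every $\eta\in\mathbb R^d$ is within $A\log(2+|\eta|)$ of a point where $|\hat\Theta|>(A+|\eta|)^{-A}$. Then $u=w*\Theta$ for a compactly supported distribution $w$.*

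(f) *(Huygens' principle) For odd $d\ge3$, the functions $\cos k|\eta|$ and $|\eta|^{-1}\sin k|\eta|$ are Fourier transforms of distributions supported on the sphere $|x|=k$.*

Put $\nu=d/2$ and $\lambda=|\eta|$. In terms of Bessel and Hankel functions,

$$\hat 1_B(\eta)=(2\pi)^\nu\lambda^{-\nu}J_\nu(\lambda)=\sigma_0(\lambda)\big(1-a(\lambda)\big),\tag{2}$$

where

$$\sigma_0=\tfrac12(2\pi)^\nu\lambda^{-\nu}H^{(2)}_\nu,\qquad a=-H^{(1)}_\nu/H^{(2)}_\nu .$$

We need two classical facts (Abramowitz and Stegun, 1972, Chapter 9). First, for $\operatorname{Re}\lambda\ge0$,

$$H_\nu^{(1,2)}(\lambda)=\sqrt{2/(\pi\lambda)}\;e^{\pm i(\lambda-\nu\pi/2-\pi/4)}\big(1+O(1/\lambda)\big).$$

Second, for every order $\alpha$, continuation through the half turn $\lambda\mapsto e^{i\pi}\lambda$ acts by

$$J_\alpha\mapsto e^{i\pi\alpha}J_\alpha,\qquad H^{(1)}_\alpha\mapsto e^{-i\pi\alpha}\big(H^{(1)}_\alpha-2J_\alpha\big).\tag{3}$$

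Write $X=H^{(1)}_\nu/(2J_\nu)$, so that $a=X/(X-1)$. The half turn gives

$$X\mapsto X-1,\quad a\mapsto\frac1{2-a}\quad(d\text{ even});\qquad X\mapsto1-X,\quad a\mapsto\frac1a\quad(d\text{ odd}).\tag{4}$$

Fix a large constant $\Lambda$. We say that a function $\sigma$ has *shift* $t\in\mathbb R$ if $e^{-it\lambda}\sigma(\lambda)$ is holomorphic and polynomially bounded for $\operatorname{Re}\lambda>0$, $|\lambda|\ge\Lambda$. Thus $\sigma_0^{\pm1}$ has shift $\mp1$, and $a^j$ has shift $2j$ for every integer $j$. Let $\kappa[\sigma]$ be the inverse Fourier transform of $\sigma(|\eta|)1_{|\eta|>\Lambda}$.

**Lemma 1** *If $\sigma$ has shift $t$, then $\kappa[\sigma]$ is singular only at pairs $(-t\xi,\xi)$. Consequently, if $u$ has compact support and is regular at $(x+t\xi,\xi)$, then $\kappa[\sigma]*u$ is regular at $(x,\xi)$.*

*Proof* Suppose that $v=x_0+t\xi_0\ne0$. We have

$$T_\tau\kappa[\sigma](x,\xi)=\Big(\frac{\tau}{2\pi}\Big)^{d/2}\int_{|\eta|>\Lambda/\tau}e^{i\tau x\cdot\eta-\tau|\eta-\xi|^2/2}\,\sigma(\tau|\eta|)\,d\eta .$$

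Deform $\eta$ to $\eta+i\epsilon\chi(\eta)v$, where $0\le\chi\le1$ is smooth, supported in $B(\xi_0,\delta)$, and equal to 1 near $\xi_0$. Up to polynomial factors, the integrand is then bounded by the exponential of

$$\tau\Big(-\epsilon\chi\,v\cdot\big(x+t\eta/|\eta|\big)-\tfrac12|\eta-\xi|^2+O(\epsilon^2\chi^2)\Big).$$

For small $\delta$ and $\epsilon$, and $(x,\xi)$ near $(x_0,\xi_0)$, this is at most $-c_0\tau(1+|\eta|^2)$ with $c_0>0$. Now apply Theorem 1(a) and (b). ∎

### 3.3 Resonant Thresholds Are Lossy

For odd $d$, the function $\phi(\lambda)=\lambda^\nu H_\nu^{(1)}(\lambda)$ is $e^{i\lambda}$ times a polynomial, and (3) gives $\phi(-\lambda)=-\lambda^\nu H^{(2)}_\nu(\lambda)$. Hence $a(\lambda)=\phi(\lambda)/\phi(-\lambda)$. Define radial distributions by

$$\hat\Theta_k=\frac{\phi(\lambda)^k-\phi(-\lambda)^k}{\lambda},\qquad\hat\Sigma_k=\sum_{j=0}^{k-1}\phi(\lambda)^j\phi(-\lambda)^{k-1-j}.\tag{5}$$

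Both expressions are nonzero even entire functions of $\lambda$. The first is a combination of $\cos k\lambda$ and $\lambda^{-1}\sin k\lambda$, with coefficients polynomial in $\lambda^2$. By Theorem 1(f), the support of $\Theta_k$ is the sphere $|x|=k$. By the Paley–Wiener theorem, $\Sigma_k$ is supported in $\bar B(0,k-1)$. Moreover,

$$\lambda^{d-1}\,\hat\Sigma_k\,\hat1_B=\tfrac12(2\pi)^\nu\,\hat\Theta_k.\tag{6}$$

**Theorem 2** *If $\rho$ is resonant, there are mutually singular $q,q'\in\mathcal P(\Omega)$, with continuous densities, such that $h_q=h_{q'}$ everywhere in $\Omega$.*

*Proof* Choose $\epsilon>0$ with $\bar B(c,k-1+\epsilon)\subset\Omega\subset B(c,k-\epsilon)$, and a nonzero $w\in C_c^\infty(B(c,\epsilon))$.

If $k=1$, put $f=\Delta w$. Every unit ball centered in $\Omega$ contains its support, so $f*1_B=0$ in $\Omega$.

If $k\ge2$, then $d$ is odd, and we put $f=\big((-\Delta)^{(d-1)/2}w\big)*\Sigma_k$. By (6), $f*1_B$ is a multiple of $w*\Theta_k$, which vanishes in $B(c,k-\epsilon)$.

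In both cases $f\in C_c^\infty(\Omega)$ is nonzero and has integral zero. Replace it by a nonzero real or imaginary part, and let $q,q'$ be its normalized positive and negative parts. ∎

### 3.4 All Other Thresholds Are Lossless

For the rest of this section, suppose that $q\ne q'$ in $\mathcal P(\Omega)$ have the same histogram a.e. in $\Omega$. Put

$$f=q-q',\qquad g=f*1_B,\qquad S=\operatorname{supp}f,\qquad K=\operatorname{conv}S\subset\Omega .$$

Then $g$ is a bounded function that vanishes a.e. in $\Omega$. By Theorem 1(d), it is nonzero and the convex hull of its support is $K+\bar B(0,1)$.

#### 3.4.1 The Geometry of a Lossy Region

**Lemma 2** *If $f$ is singular at $(x,\xi)$ and $x+\xi\in\Omega$, then $f$ is singular at $(x+2\xi,\xi)$. Consequently, whenever $f$ is singular at $(x,\xi)$, the ray from $x$ in direction $\xi$ leaves $\Omega$ at a distance belonging to*
$$\mathcal I=(0,1]\cup(2,3]\cup(4,5]\cup\cdots .$$

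*Proof* By (2), $f$ differs from $\kappa[a]*f+\kappa[1/\sigma_0]*g$ by an entire function. Since $g$ is regular over $\Omega$, Lemma 1 gives the first claim. For the second, take the largest $j\ge0$ such that $f$ is singular at $(x+2j\xi,\xi)$. Then $x+2j\xi\in\Omega$ and $x+(2j+1)\xi\notin\Omega$. ∎

The gaps in $\mathcal I$ force $\Omega$ to have nearly constant width. By a *normal line* of $K$ we mean a line $x+\mathbb Rn$, where $n$ is a unit vector and $x$ maximizes $y\cdot n$ over $y\in K$.

**Lemma 3** *There is an integer $k\ge1$ such that*

(i) *$|x-y|\le2k-1$ for all $x\in K$ and $y\in\bar\Omega$;*

(ii) *the diameter of $\Omega$ is at most $2k$;*

(iii) *every normal line of $K$ meets $\Omega$ in a segment of length greater than $2k-2$.*

*Proof* For a nonempty compact convex set $\gamma\subset\bar\Omega$, let

$$\psi(\gamma)=\max_{x\in S}\operatorname{dist}(x,\gamma).$$

This is continuous in the Hausdorff metric. Suppose that $\psi(\gamma)>0$. Let $x^*$ be a maximizer and $z^*$ its nearest point in $\gamma$. Since $S\subset\gamma+\bar B(0,\psi(\gamma))$, the point $x^*$ maximizes $y\cdot(x^*-z^*)$ over $S$. Theorem 1(c) and Lemma 2 give

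$$z^*\in\partial\Omega\quad\Longrightarrow\quad\psi(\gamma)\in\mathcal I.\tag{7}$$

(i) The set $\partial\Omega$ is connected. By (7), the values $\psi(\{z\})$ for $z\in\partial\Omega$ therefore lie in a single component $(2k-2,2k-1]$ of $\mathcal I$. This defines $k$, and (i) follows by convexity.

(ii) Suppose that $y\in\Omega$ is at distance $t>1$ from $S$. Let $x\in S$ be a nearest point and $\xi=(y-x)/t$. Then $f$ is singular at $(x,\xi)$ and $x+\xi\in\Omega$, so $x+2\xi\in S$. This point is at distance $|t-2|<t$ from $y$, a contradiction. Thus every point of $\Omega$ is within 1 of $S$, and (ii) follows from (i).

(iii) The claim is trivial for $k=1$. Let $k\ge2$, put $t=2k-2$, and fix a unit vector $n$. Consider the caps

$$\gamma_s=\{y\in\bar\Omega:\ y\cdot n\le s\}.$$

They vary continuously from a face $\gamma_{s_0}\subset\partial\Omega$ to $\bar\Omega$. The face can be shrunk to a point through convex subsets of $\partial\Omega$, so (7) gives $\psi(\gamma_{s_0})>t$. Since $\psi(\bar\Omega)=0$, some $s$ has $\psi(\gamma_s)=t$.

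Because $t\notin\mathcal I$, the corresponding point $z^*$ lies in $\Omega$. Near $z^*$ the cap coincides with a half-space, so $z^*\cdot n=s$ and $x^*=z^*+tn$. As $K\subset\gamma_s+\bar B(0,t)$, the maximum of $y\cdot n$ over $K$ equals $s+t$.

Let $x\in K$ be any point attaining this maximum. It is within $t$ of $\gamma_s$, which forces $x-tn\in\gamma_s\subset\bar\Omega$. Since $x$ lies in the open set $\Omega$, the chord along $x+\mathbb Rn$ is longer than $t$. ∎

#### 3.4.2 An Exact Identity

We next modify $g$ outside $\Omega$ so that its singularities cancel along the normal lines of $K$. Put

$$\mathcal J(s)=\int_{\mathbb S^{d-1}}e^{is\omega_1}\,d\omega=(2\pi)^\nu s^{1-\nu}J_{\nu-1}(s),\qquad b=\frac{a^k}{1-a^k}.$$

The Hankel asymptotics and (4) show that, for $\Lambda$ large, $a$ is holomorphic with $|a|\le4e^{-2\operatorname{Im}\lambda}\le\frac12$ on the whole half-plane $\operatorname{Im}\lambda\ge\Lambda$. Hence $b=O(e^{-2k\operatorname{Im}\lambda})$ there. Define

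$$\mathcal E(x)=(2\pi)^{-d}\int_{\operatorname{Im}\lambda=\Lambda}b(\lambda)\,\mathcal J(\lambda|x|)\,\lambda^{d-1}\,d\lambda.\tag{8}$$

This is a distribution, because for smooth $\varphi$ supported in $\bar B(0,r)$,

$$\int\varphi(x)\mathcal J(\lambda|x|)\,dx=O\big((1+|\lambda|)^{-L}e^{r|\operatorname{Im}\lambda|}\big)\quad\text{for every }L.\tag{9}$$

The same estimate justifies the changes of contour below. Note that $\kappa[\sigma]$ is given by (8) with $\sigma$ in place of $b$ and $[\Lambda,\infty)$ as the contour.

**Lemma 4** *The distribution $\mathcal E$ vanishes in $B(0,2k)$. For every $M>0$ and all large $N$, the difference $\mathcal E-\sum_{n=1}^N\kappa[a^{kn}]$ equals, in $B(0,M)$, an analytic function plus a finite linear combination of the $\kappa[a^{-j}]$ with $j\ge1$.*

*Proof* For the first claim, move the contour upward to infinity, using (9) with $r<2k$.

For the second, bounded pieces of contour contribute entire functions. It is therefore enough to treat the two half-lines on which $|\operatorname{Re}\lambda|\ge\Lambda$.

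On the right, write $b=\sum_{n=1}^Na^{kn}+O(e^{-M\operatorname{Im}\lambda})$. Lowering the contour of each term $a^{kn}$ to the real axis gives $\kappa[a^{kn}]$ plus an entire function. Rotating the contour of the remainder to a vertical ray gives a function analytic in $B(0,M)$.

On the left, substitute $\lambda=e^{i\pi}\lambda'$, so that $\lambda'$ lies in the quadrant $\operatorname{Re}\lambda'\ge\Lambda$, $\operatorname{Im}\lambda'\le-\Lambda$. There $|a(\lambda')|\ge4$. By (4), $b(e^{i\pi}\lambda')$ is a power series in $1/a(\lambda')$ with no constant term, convergent for $|a(\lambda')|>3$. Truncate it with remainder $O(e^{-M|\operatorname{Im}\lambda'|})$ and argue as on the right. ∎

**Lemma 5** *We have $g+\mathcal E*g=0$ on all of $\mathbb R^d$.*

*Proof* Put $U=g+\mathcal E*g$. Since $\Omega$ is open, Lemma 3(i) gives $|y-y'|<2k$ for $y\in\Omega$ and $y'\in\operatorname{supp}g$. By Lemma 4, $U=0$ in $\Omega$.

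Suppose that $U\ne0$. Choose $x\in K$ and $p\in\operatorname{supp}U$ at minimal distance, and put $\xi=(x-p)/|x-p|$. By Theorem 1(c), $U$ is singular at $(p,\xi)$. The line through $p$ and $x$ is a normal line of $K$, and $p\notin\Omega$. So Lemma 3 gives

$$\{s:\ p+s\xi\in\Omega\}=(\alpha,\beta),\qquad\alpha\ge0,\qquad2k-2<\beta-\alpha\le2k.\tag{10}$$

Write $u\equiv u'$ when $u-u'$ is regular at $(p,\xi)$. For $j\in\mathbb Z$, put

$$F_j=\kappa[a^j\sigma_0]*f,\qquad G_j=\kappa[a^j]*g=F_j-F_{j+1},$$

where the last equality is (2). Lemma 1 shows that

$$F_j\equiv0\ \text{ if }\ 2j-1\notin(\alpha,\beta),\qquad G_j\equiv0\ \text{ if }\ 2j\in(\alpha,\beta).\tag{11}$$

In particular $G_j\equiv0$ for $j<0$. Lemma 4 now gives, for large $N$,

$$U\equiv\sum_{n=0}^NG_{kn}.\tag{12}$$

Since $U\not\equiv0$, some $F_j\not\equiv0$. Let $i+1,\dots,i+l$ be the indices $j$ with $2j-1\in(\alpha,\beta)$, where $i\ge0$ and $l\ge1$. By (11), the corresponding $F_j$ are all equivalent to one distribution $F\not\equiv0$. Hence

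$$G_i\equiv-F,\qquad G_{i+l}\equiv F,\qquad G_j\equiv0\ \text{ for all other }j.$$

Using (11) again, $2i\le\alpha$ and $2(i+l)\ge\beta$. Thus $2l-2<\beta-\alpha\le2l$, and (10) forces $l=k$.

For large $N$, the sum (12) therefore contains both $G_i$ and $G_{i+k}$, or neither. In both cases $U\equiv0$, a contradiction. ∎

For $c\in\Omega$, define

$$I_H(c,\mu)=\int g(y)\,\frac{H^{(1)}_{\nu-1}(\mu|y-c|)}{|y-c|^{\nu-1}}\,dy,\qquad I_J(c,\mu)=\int g(y)\,\frac{J_{\nu-1}(\mu|y-c|)}{|y-c|^{\nu-1}}\,dy.$$

Since $g$ vanishes near $c$, both are holomorphic on the Riemann surface of $\log\mu$.

**Lemma 6** *For every $c\in\Omega$, as meromorphic functions of $\mu$,*

$$\big(a(\mu)^k-1\big)\,I_H(c,\mu)=2\,a(\mu)^k\,I_J(c,\mu).\tag{13}$$

*Moreover, if $\mu>0$ and $I_J(c,\mu)=0$ for all $c\in\Omega$, then $\hat g$ vanishes on the sphere $|\eta|=\mu$.*

*Proof* Let $g_\epsilon$ be a mollification of $g$ supported in $B(c,2k)$, and put $P_\epsilon(x,\lambda)=\int g_\epsilon(y)\mathcal J(\lambda|x-y|)\,dy$. By Lemma 5,

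$$g_\epsilon(x)=-(2\pi)^{-d}\int_{\operatorname{Im}\lambda=\Lambda}b(\lambda)P_\epsilon(x,\lambda)\lambda^{d-1}\,d\lambda .$$

Take $\operatorname{Im}\mu>\Lambda$. The Green function

$$\Gamma_\mu(x)=\frac i4\Big(\frac{\mu}{2\pi|x|}\Big)^{\nu-1}H^{(1)}_{\nu-1}(\mu|x|)$$

is $O(e^{-|x|\operatorname{Im}\mu})$ at infinity. Its Fourier transform is $(\eta\cdot\eta-\mu^2)^{-1}$ for $|\operatorname{Im}\eta|<\operatorname{Im}\mu$. By (9) and Fubini's theorem,

$$\begin{aligned}\int g_\epsilon(x)\Gamma_\mu(x-c)\,dx&=-(2\pi)^{-d}\int_{\operatorname{Im}\lambda=\Lambda}\frac{b(\lambda)P_\epsilon(c,\lambda)\lambda^{d-1}}{\lambda^2-\mu^2}\,d\lambda\\&=-\pi i\,(2\pi)^{-d}\mu^{d-2}\,b(\mu)P_\epsilon(c,\mu).\end{aligned}$$

In the second step we closed the contour upward, where the only pole is $\lambda=\mu$. Letting $\epsilon\to0$ gives $I_H=-2bI_J$, and (13) follows by analytic continuation.

For the last claim, $I_J(c,\mu)$ is a nonzero multiple of $\int_{\mathbb S^{d-1}}\hat g(\mu\omega)e^{i\mu c\cdot\omega}d\omega$, which is entire in $c$. If it vanishes on $\Omega$, it vanishes identically, and uniqueness of the Fourier transform applies. ∎

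#### 3.4.3 The Two Parities

**Theorem 3** *Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be nonempty, bounded, open and convex. A threshold is lossless if and only if it is not resonant.*

*Proof* By Theorem 2, it remains to deduce (1) from the existence of $f$. Let $k$ be the integer of Lemma 3.

*The case $k=1$.* The nonzero measure $f$ has total mass zero, so $K$ contains two distinct points. By Lemma 3(i), $\bar\Omega$ lies in the closed unit ball about each of them. It therefore lies in the open unit ball about their midpoint $c\in\Omega$. This is (1).

*Even $d$.* We show that $k=1$. Since $g\ne0$, Lemma 6 provides $c\in\Omega$ such that $I_J(c,\cdot)$ is not identically zero. Substituting $a=X/(X-1)$ in (13) gives

$$\frac{I_H}{2I_J}=\Phi(X),\qquad\Phi(z)=\frac{z^k}{z^k-(z-1)^k}.$$

The orders $\nu$ and $\nu-1$ are integers. By (3), the half turn decreases both $X$ and $I_H/(2I_J)$ by 1. As $X$ is not constant, $\Phi(z-1)=\Phi(z)-1$ identically. But $\Phi(z)=z/k+\text{const}+O(1/z)$ at infinity, so $k=1$.

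*Odd $d$.* Here $a(\lambda)=e^{2i(\lambda+\theta(\lambda))}$ for large $|\lambda|$, where $\theta$ is holomorphic at infinity and real on the real axis. Therefore

$$\operatorname{Im}(\lambda+\theta)=\big(1+O(|\lambda|^{-2})\big)\operatorname{Im}\lambda,\qquad1+\theta'\ne0 .$$

It follows that all but finitely many zeros of $\hat\Theta_k$, as a function of $\lambda$, are simple and of the form $\pm\mu$, with $\mu>0$ and $a(\mu)^k=1$.

For each such $\mu$, Lemma 6 shows that $\hat g$ vanishes on the sphere $|\eta|=\mu$. Hence it vanishes on the connected complex quadric $\eta\cdot\eta=\mu^2$. Let $Q$ be a nonzero polynomial such that $Q(\lambda^2)$ accounts for the remaining zeros with their multiplicities. Then $Q(\eta\cdot\eta)\hat g/\hat\Theta_k$ is entire.

For large real $\lambda$, we have $|\hat\Theta_k|=2\lambda^{-1}|\phi(\lambda)|^k\,|\sin k(\lambda+\theta)|$. So Theorem 1(e) applies and gives

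$$Q(-\Delta)g=w*\Theta_k$$

with $w$ compactly supported. Put $C=\operatorname{conv}\operatorname{supp}w$. By Theorem 1(d), $K+\bar B(0,1)=C+\bar B(0,k)$, that is,

$$K=C+\bar B(0,k-1).$$

Together with Lemma 3(i), this shows that every $c\in C$ satisfies

$$\bar B(c,k-1)\subset\Omega,\qquad\bar\Omega\subset\bar B(c,k).$$

If $C$ contains two points, their midpoint satisfies (1).

Suppose finally that $C=\{c\}$. Then $g$ is supported in $\bar B(c,k)$, and $Q(-\Delta)g=0$ in $B(c,k)$. By ellipticity, $g$ is analytic in this ball. It vanishes in $\Omega$, so it vanishes in the whole ball. Thus $g=0$ almost everywhere, a contradiction. ∎

**Remark** For strictly convex $\Omega$, part of the argument also covers distributions that reach the boundary. All open chords then lie in $\Omega$, and (7) holds for $S\subset\bar\Omega$ with $\mathcal I$ replaced by its closure. Running the proof of Lemma 3 with any $t\in(2k-3,2k-2)$ shows that the minimal width is at least $2k-2$ and the diameter is at most $2k$. So the histogram determines every probability measure on $\bar\Omega$ whenever $2\rho$ is less than the diameter minus the minimal width.

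## 4 Consequences for Object Categorization

We first read off the lossless thresholds of particular regions. Let $r$ denote the inradius of $\Omega$.

**Corollary 4**

(i) *If $d$ is even, or if $R\ge2r$, the lossless thresholds are exactly those with $\rho\le R$.*

(ii) *If $\Omega$ is a ball of odd dimension, they are exactly $R,R/2,R/3,\dots$*

(iii) *For every $\Omega$ other than a ball of odd dimension, all sufficiently small thresholds are lossless.*

*Proof* Condition (1) implies $(k-1)\rho<r\le R<k\rho$, and for a ball the two are equivalent. This gives (ii). For $k\ge2$ it forces $R<2r$, which gives (i). It also forces $\rho>R-r$, and $R=r$ only for a ball. With (i), this gives (iii). ∎

For example, the lossy thresholds of the cube $(-1,1)^3$ are $(\sqrt3/2,1)\cup(\sqrt3,\infty)$. Those of $(-1,1)^d$ with $d\ge4$ are $(\sqrt d,\infty)$.

Zhang et al. (2010) set $\rho$ to half the mean distance between key points and centers, which never exceeds $R$. In even dimension, including the dimension 128 of SIFT, this rule is therefore lossless on every convex region.

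Next, let $(q,Y)$ be a random labeled image, with $q\in\mathcal P(\Omega)$ and finitely many labels. Let $L^*$ be the Bayes error for predicting $Y$ from $q$. Given independently drawn centers $v_1,v_2,\dots$, let $L_{m,n}$ be the Bayes error based on the QEE histogram of $n$ independent key points over the first $m$ words.

**Corollary 5** *If $\rho$ is not resonant, then almost surely $L_{m,n}\to L^*$ as $m,n\to\infty$, at any relative rate.*

*Proof* Almost surely, the centers are dense in $\Omega$. Each $h_q$ is continuous at almost every $v$, because almost every sphere of radius $\rho$ is $q$-null. By Theorem 3, distinct distributions thus have histograms that differ throughout a nonempty open subset of $\Omega$. So the Borel map $q\mapsto(h_q(v_j))_{j\ge1}$ is injective. By the Lusin–Souslin theorem, it generates the Borel $\sigma$-field of $\mathcal P(\Omega)$.

Fix $\epsilon>0$. Martingale convergence and approximation by continuous functions give a randomized classifier, continuous in $(h_q(v_j))_{j\le m_0}$ for some $m_0$, with error below $L^*+\epsilon$. By the law of large numbers, its error on the empirical histogram is below $L^*+2\epsilon$ for large $n$. Hence $L^*\le L_{m,n}\le L^*+2\epsilon$ for such $n$ and all $m\ge m_0$. ∎

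Losslessness does not imply good conditioning. In fact, no Hölder stability estimate holds at any threshold.

**Proposition 6** *For every $\Omega$, $\rho$ and integer $s\ge0$, there are densities $q,q_\tau\in C_c^\infty(\Omega)$, bounded in $C^s$, such that as $\tau\to\infty$,*
$$\|q-q_\tau\|_{L^1}\asymp\tau^{-s-1-d/2},\qquad\sup_{\bar\Omega}|h_q-h_{q_\tau}|=O(e^{-c_0\tau})\quad\text{for some }c_0>0.$$

*Proof* Take an exposed point $z$ of $\bar\Omega$ and a unit vector $\xi$ parallel to an exposing hyperplane. Then $x_0\pm\xi\notin\bar\Omega$ for $x_0\in\Omega$ close to $z$. Let $q$ be positive at $x_0$, and put

$$q_\tau(x_0+y)=q(x_0+y)+\tau^{-s-1}\chi(y)\,e^{-\tau|y|^2/2}\sin(\tau\xi\cdot y),$$

where $\chi$ is an even cutoff of small support, equal to 1 near the origin. For large $\tau$ this is a density with the stated $C^s$ and $L^1$ bounds.

Up to an exponentially small error, $h_{q_\tau}(v)-h_q(v)$ equals $\tau^{-s-1}\operatorname{Im}T_\tau1_B(v-x_0,\xi)$. By (2) and Lemma 1, $1_B$ is regular at $(x,\xi)$ unless $x=\pm\xi$. Theorem 1(a) and the compactness of $\bar\Omega$ complete the proof. ∎

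## 5 Conclusion

We have determined the thresholds at which a bag-of-words model with data-drawn centers retains the distribution of the key points. For distributions compactly supported in a convex region, information is lost in only two ways. Either one word covers the whole region, or the dimension is odd and the boundary fits between two concentric spheres whose radii are consecutive multiples of $\rho$. At every other threshold the representation is Bayes consistent, although recovering the distribution from it is severely ill-conditioned.

The characterization does not cover non-convex regions, and distributions that reach the boundary are treated only in the remark after Theorem 3. These cases, and a stability estimate matching Proposition 6, remain open.
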